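# Limits of constructive barrier feedback: doubly exponential inputs on chains and finite escape on long directed rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes two limits of the constructive barrier feedback, which prevents collisions between double integrators by damping their relative velocity along the line of sight. We treat distributed nominal controllers that grow at most linearly, preserve a plane, and use no communicated accelerations. On a leader-follower chain of $n$ agents, a sufficiently large initial error of fixed size can be amplified to a speed of order $1.2^n$. With the divergent flow as the barrier, the worst-case input and inverse clearance on a fixed horizon are then doubly exponential in $n$, and we prove an upper bound of the same form. On every directed ring of at least 32 agents, we construct a collision-free solution in which all agents escape to infinity in finite time. The key ingredient is that the barrier acts as a slingshot at high speed. For bounded nominal inputs, discarding the attractive half of the barrier removes both effects.

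## I. INTRODUCTION

Collision avoidance laws for robot teams are commonly designed for one pair of robots and then copied along the edges of a sensing graph. It is therefore important to know which properties of the pair survive in a large team.

Tang, Cunha, Hamel and Silvestre [1] introduced such a law by adding the divergent flow, a purely dissipative term, to a nominal tracking controller. For directed chains they established that neighbors never collide and that inputs remain bounded. They did not quantify the bound, and they left other graphs as future work. The method has since been extended to platoons on curved roads [2] and to a robot among obstacles [3].

Singular damping has also been studied in Cucker–Smale models, on strings [4] and recently on general digraphs [5]. There the whole relative velocity is damped. In the model of [5], the velocity diameter never increases, so a solution can end only in a collision. Error amplification along linear vehicle strings is classical [6], but on a fixed time horizon it stays bounded independently of the length of the string.

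This paper shows that damping along the line of sight behaves very differently. A follower that is overtaken at high speed swings around its neighbor and can leave more than 1.2 times as fast as that neighbor. For distributed nominal controllers of linear growth that preserve a plane, we prove that:

1. on chains with the divergent flow, the worst-case input on a fixed horizon is $\exp(\exp(\Theta(n)))$, once the allowed initial error exceeds a constant;
2. on directed rings with $n\ge32$, the closed loop has solutions with finite escape time.

We also prove that a one-sided barrier has neither defect when the nominal inputs are bounded.

Two ideas come from elsewhere. The divergent flow has the form of a lubrication force, and our picture of an encounter, in which bodies stick until a stored impulse is returned, is the gluey particle model of Maury [7] and Lefebvre [8]. Passing ever faster messengers around an expanding polygon is Gerver's approach to noncollision singularities in celestial mechanics [9]; see also [10]. No result of these works is needed in the proofs. To the best of our knowledge, neither limit was previously known for barrier feedback.

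The rest of the paper has four sections. Section II fixes notation and the two topologies. Section III states the results, Section IV applies them to the controller of [1], and Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES ON GRAPH THEORY

Let $\|\cdot\|$ be the Euclidean norm, and let $\pi_g=I-gg^\top$ for a unit vector $g$. We fix a plane $P\subset\mathbb R^3$ through the origin and identify it with $\mathbb C$, with imaginary unit $\jmath$. A motion is *planar* if all positions and velocities lie in $P$.

The agents are the vertices $1,\dots,n$ of a digraph, and $\mathcal N_i$ is the set of agents sensed by agent $i$.

**Assumption 1.** The digraph is one of the following.

- The *chain*: $\mathcal N_i=\{i-1\}$ for $i\ge2$. The leader, agent 1, senses nobody and has constant velocity.
- The *ring*: $\mathcal N_i=\{i-1\}$ for all $i$, with indices modulo $n$.

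The ring is obtained from the chain by adding one edge.

## III. LIMITS OF REACTIVE COLLISION AVOIDANCE BY BARRIER FEEDBACK

Each agent obeys $\dot p_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^3$. We take the safety distance as the unit of length and write
$$e_i=p_i-p_{i-1},\qquad \nu_i=\dot e_i,\qquad g_i=\frac{e_i}{\|e_i\|},\qquad d_i=\|e_i\|-1 .$$
Every agent with a neighbor applies
$$u_i=u_i^n(e_i,\nu_i)-\psi(d_i)\,\dot d_i\,g_i. \tag{1}$$
The divergent flow corresponds to $\psi(d)=k_o/d$ with $k_o>0$.

**Assumption 2.** The weight $\psi:(0,\infty)\to[0,\infty)$ is locally Lipschitz, $\int_0^1\psi=\infty$, and $\psi(d)\le\kappa(1+d^{-\beta})$ for some $\kappa,\beta\ge1$.

**Assumption 3.** The nominal inputs are locally Lipschitz and satisfy $\|u_i^n(e,\nu)\|\le L(1+\|e\|+\|\nu\|)$, with $L$ independent of $i$ and $n$. Moreover, $u_i^n(e,\nu)\in P$ whenever $e,\nu\in P$.

For $R\ge1$, let $\mathcal I_R$ be the set of initial conditions with $d_i(0)\ge1/R$ and $\|e_i(0)\|+\|\nu_i(0)\|\le R$ on every edge.

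**Problem 1.** Determine how the worst input and clearance over $\mathcal I_R$ depend on $n$ for the chain, and whether solutions exist for all time on the ring.

Without the barrier, $Y=1+\max_i(\|e_i\|+\|\nu_i\|)$ satisfies $\dot Y\le(1+2L)Y$ on both graphs. Solutions are then global, with bounds independent of $n$ on each fixed horizon. All the growth found below is therefore caused by the barrier.

Consider first one edge. Dropping the index and setting $f=u_i^n-u_{i-1}$, one has
$$\ddot e=-\psi(d)\dot d\,g+f, \tag{2}$$
and hence
$$\frac{d}{dt}\|\dot e\|\le\|f\|,\qquad \ddot d=-\psi(d)\dot d+w+g^\top f,\qquad w:=\frac{\|\pi_g\dot e\|^2}{\|e\|}\ge0. \tag{3}$$
As in [1], integration gives $\int_{d(t)}^{d(0)}\psi\le\dot d(t)-\dot d(0)+\int_0^t\|f\|$. So if $f$ grows at most linearly in the state, the solution neither escapes nor reaches $d=0$ in finite time. By induction on $i$, solutions on the chain are global.

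To describe a fast planar encounter, take $s\in[3,5]$ and define
$$b=\frac1{\sqrt{1+s^2}},\qquad a=sb,\qquad \theta_s=3-a+\frac a{b^2},\qquad z(s)=\frac{\exp(-\jmath s)}{1-\jmath s}.$$
Then $|z|=b\in(0.19,0.32)$, $a>0.94$ and $11<\theta_s<28$. Define the continuous curve
$$E_s(\theta)=\begin{cases}-3+\jmath b+\theta,&0\le\theta\le3-a,\\ (-a+\jmath b)\exp(-\jmath b(\theta-3+a)),&3-a\le\theta\le\theta_s,\\ z\,(\jmath/b+\theta-\theta_s),&\theta\ge\theta_s.\end{cases}$$
It hits the unit circle, follows it through the angle $s$, and leaves along a tangent.

**Lemma 1.** Let Assumption 2 hold, let $K\ge1$, and put $\gamma=1/(4\beta)$. There are $C,V_0>0$ and $T_0\in(0,1]$, depending only on $K$ and $\psi$, with the following property. Let $V\ge V_0$, $s\in[3,5]$, $|\omega|=1$ and $50/V\le T\le T_0$. Let $e$ be a planar solution of (2) on $[0,T]$ with
$$e(0)=(-3+\jmath b)\omega,\qquad \dot e(0)=V\omega,\qquad |f|\le K(V+|e|+|\dot e|).$$
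Then:

1. $|e|+|\dot e|\le2V$ on $[0,T]$, and $|e(t)-\omega E_s(Vt)|\le CV^{-\gamma}$ on $[0,50/V]$;
2. $d\ge2$ and $|\dot e(t)-z(s)V\omega|\le CV(V^{-\gamma}+t)$ on $[50/V,T]$;
3. if $\psi=k_o/d$, then at some time in $[0,50/V]$ one has $d\le\exp(-V/(2k_o))$ and $\psi(d)|\dot d|\ge2\exp(V/(2k_o))$.

The proof is in Appendix A. The lemma says that an encounter multiplies the relative velocity by approximately $z(s)$.

Let $s_0\in(4.4,4.6)$ solve $s_0-\arctan s_0=\pi$. Then $z(s_0)=-b$ with $0.21<b<0.23$. The relative velocity shrinks, as dissipation requires, but it also reverses. A follower initially at rest therefore leaves with about $1+b$ times the velocity of its neighbor.

### A. Worst-case input and clearance on the chain

**Theorem 1.** Consider the chain under (1) and Assumptions 2 and 3. Fix $e^*\in P$ with $\|e^*\|\ge60$, and $\epsilon\in(0,1/2]$. There is $V_*$, independent of $n$, such that for all $V\ge V_*$ and $n\ge2$ there is a planar initial condition with
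$$\|v_1(0)\|=V,\quad v_i(0)=0\ \ (i\ge2),\quad 3\le\|e_2(0)\|\le4,\quad \|e_i(0)-e^*\|\le\epsilon\ \ (i\ge3),$$
for which:

1. $\max_{[0,1]}\|v_n\|\ge1.2^{\,n-1}V$;
2. if $\psi=k_o/d$, both $\max_{[0,1]}\|u_n\|$ and $\max_{[0,1]}1/d_n$ are at least $\exp\big(1.2^{\,n-2}V/(2k_o)\big)$.

Conversely:

3. if $\psi=k_o/d$, then for all $R,T\ge1$ there is $C=C(R,T,L,k_o)$ such that every solution in $\mathbb R^3$ starting in $\mathcal I_R$ satisfies $\|\nu_i\|\le C^i$ and $\|u_i\|+1/d_i\le\exp(C^i)$ on $[0,T]$, for $2\le i\le n$.

The proof is in Appendix B. The initial conditions above lie in $\mathcal I_R$ for $R=V+\|e^*\|+1$. Hence, for the divergent flow, $T\ge1$ and every large fixed $R$, the worst-case input and inverse clearance are both $\exp(\exp(\Theta(n)))$.

### B. Finite escape on the ring

For $s<s_0$ close to $s_0$, an encounter also turns the direction of travel. A sequence of encounters can then go around a loop and catch the first agent again. The next lemma supplies a self-similar motion of this kind for point agents. Each encounter multiplies velocities by $\lambda$ and divides the time scale by $\sigma$.

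**Lemma 2.** For every $n\ge32$ there are $s_*\in(\pi,s_0)$, $\lambda\in\mathbb C\setminus\mathbb R$ and $\sigma\in(1,|\lambda|)$ such that, with $W_m=\sum_{l=1}^m\sigma^{-l}(\lambda^l-1)$:

1. $\lambda=1+z(s_*)(\lambda^{1-n}-1)$ and $W_{n-1}=0$;
2. $z'(s_*)/\lambda\notin\mathbb R$;
3. for $2\le m\le n-2$, the line through $W_{m-1}$ and $W_m$ misses the origin.

The proof is in Appendix C. The following theorem turns this motion into an exact solution.

**Theorem 2.** Consider the ring with $n\ge32$ under (1) and Assumptions 2 and 3. There are planar solutions on intervals $[0,T)$, with $T$ finite and arbitrarily small, such that:

1. $\|p_i(t)-p_j(t)\|>1$ for all $t<T$ and all $i\ne j$, whether or not they are neighbors;
2. every $\|p_i(t)\|$ lies between two positive multiples of $(T-t)^{-\alpha}$, where $\alpha>0$ depends only on $n$;
3. $\liminf_{t\to T}d_i(t)=0$ for every $i$.

The proof is in Appendix D.

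### C. A one-sided barrier feedback

The slingshot needs the barrier to pull on a receding follower. Removing this pull gives
$$u_i=u_i^n+\Lambda_ig_i,\qquad \Lambda_i=\psi(d_i)c_i,\qquad c_i=\max(-\dot d_i,0). \tag{4}$$
The added term is still dissipative, since $\Lambda_ig_i^\top\nu_i\le0$.

**Proposition 1.** Use (4) instead of (1). Let Assumption 2 hold, and let the nominal inputs be locally Lipschitz with $\|u_i^n\|\le L$. For initial conditions in $\mathbb R^3$ with all $d_i(0)>0$:

1. on the chain, solutions are global with $d_i>0$, and those starting in $\mathcal I_R$ satisfy $c_i(t)+\int_0^t\Lambda_i\le(i-1)(R+2Lt)$. For $\psi=k_o/d^2$ and fixed $R$, this gives $1/d_i=O(n)$ and $\|u_i\|=O(n^3)$ on each fixed horizon;
2. on every ring, solutions are global with $d_i>0$.

The proof is in Appendix E.

## IV. APPLICATION TO THE DIVERGENT-FLOW CONTROLLER

For constant desired edges $e_i^*\in P$ and an unaccelerated reference, the fully distributed nominal law of [1] is
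$$u_i^n=-k_ph_{p_i}\,(e_i-e_i^*)-k_vh_{v_i}\,\nu_i,$$
with bounded scalar functions $h_{p_i}$ and $h_{v_i}$. It satisfies Assumption 3 for every choice of gains.

Take $e_i^*=e^*$. The followers in Theorem 1 then start at rest, with each edge between them within $\epsilon$ of a straight, equally spaced desired formation. So the input bound in [1, Proposition 1] cannot be made better than doubly exponential in $n$. Theorem 2 shows that acyclicity cannot simply be dropped from that proposition. Retuning the gains does not change either conclusion.

Our lower bounds do not cover the other controller of [1], in which agent $i$ receives the actual input $u_{i-1}$. That feedforward decouples the edges of the chain.

## V. CONCLUSION

A feedback that dissipates energy on each edge can amplify speed geometrically along a directed graph. For the distributed divergent-flow controller this leads to doubly exponential worst-case inputs on chains and to finite escape on rings of at least 32 agents.

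The examples use high speeds and tuned initial positions, and we make no claim about how likely they are. Open questions include 1) whether finite escape occurs on rings with $3\le n\le31$, and 2) whether it can occur from a set of initial conditions of positive measure.

## APPENDIX

### A. Proof of Lemma 1

By rotation, take $\omega=1$. By (3), $Y=V+|e|+|\dot e|$ satisfies $\dot Y\le(K+1)Y$, and $Y(0)\le2V+4$. For large $V_0$ and small $T_0$ we get $Y\le3V$. Thus $|e|+|\dot e|\le2V$ and $|f|\le3KV$.

Let primes denote derivatives in $\theta=Vt$, and put $\delta=V^{-2\gamma}\ge V^{-1/2}$. When $d\ge\delta$ one has $\psi(d)\le2\kappa V^{1/2}$, so $e''=O(\delta)$. The barrier is radial, so the angular momentum $h=\operatorname{Im}(\bar ee')$ equals $-b+O(\delta)$ for all $\theta\in[0,50]$.

*Proof of item 1):* Until $d$ first reaches $\delta$, we have $e=-3+\jmath b+\theta+O(\delta)$ and $e'=1+O(\delta)$. This line enters the unit disc transversally. Hence $d$ first reaches $\delta$ at a time $\theta_0=3-a+O(\delta)$, with $g=-a+\jmath b+O(\delta)$ and $d'=-a+O(\delta)$.

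Let $\theta_1$ be the next time at which $d=\delta$, or $50$ if there is no earlier one. On $[\theta_0,\theta_1]$ define the stored impulse $\mu=V^{-1}\int_d^\delta\psi\ge0$. Equation (3) becomes $d''=\mu'+h^2/|e|^3+O(\delta)$. Integrating,
$$d'-\mu=-a+b^2(\theta-\theta_0)+O(\delta)=b^2(\theta-\theta_s)+O(\delta). \tag{5}$$

If $\theta_1>\theta_s$, integrate (5) over $[\theta_s,\theta_1]$ and use $\mu\ge0$. This gives $\delta\ge b^2(\theta_1-\theta_s)^2/2-O(\delta)$. In all cases, therefore, $\theta_1\le\theta_s+O(\sqrt\delta)<50$.

At $\theta_1$ we then have $\mu=0$ and $d'\ge0$, so (5) gives $\theta_1\ge\theta_s-O(\delta)$. Consequently $\theta_1=\theta_s+O(\sqrt\delta)$ and $d'(\theta_1)=O(\sqrt\delta)$.

On $[\theta_0,\theta_1]$ the angular velocity is $h/|e|^2=-b+O(\delta)$. So $e$ follows the arc of $E_s$, and
$$e(\theta_1)=(-a+\jmath b)\exp(-\jmath s)+O(\sqrt\delta)=\jmath z/b+O(\sqrt\delta),$$
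$$e'(\theta_1)=(d'+\jmath h/|e|)\,g=z+O(\sqrt\delta).$$

Whenever $d\ge\delta$ and $\theta\le50$, we have $d''=h^2/|e|^3+O(\delta)>0$. Hence $d\ge\delta$ and $e''=O(\delta)$ on $[\theta_1,50]$. Since $\sqrt\delta=V^{-\gamma}$, item 1) follows, and $e'(50)=z+O(V^{-\gamma})$.

*Proof of item 2):* At $\theta=50$ the component of $e$ along $z/b$ is $b(50-\theta_s)+O(V^{-\gamma})>4$. As long as $d\ge2$ afterwards, $|\ddot e|=O(V)$, which gives the stated velocity estimate. For large $V_0$ and small $T_0$ its error is below $bV/2$. The component of $e$ along $z/b$ therefore increases, and $d\ge2$ persists.

*Proof of item 3):* On $[\theta_0,\theta_0+1]$, (5) gives $d'\le\mu-0.8$. The gap cannot decrease by more than $\delta<0.3$, so $\mu$ reaches $1/2$ in this interval. At that time $d=\delta\exp(-V/(2k_o))$ and $|\dot d|\ge0.3V$. Both claims follow for large $V$. ∎

### B. Proof of Theorem 1

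*Proof of items 1) and 2):* Take $s=s_0$ and write $E=E_s$. Choose the complex coordinate so that $e^*=-\ell-\jmath$, where $\ell>59$. Define $\theta_*$ by $\theta_*+b(\theta_*-\theta_s)=\ell$. Since $b<0.23$ and $\theta_s>11$, we have $\theta_*>50$.

The ideal displacement of a follower is
$$Q(\theta)=E(\theta)-E(0)-\theta\quad(\theta\ge0),\qquad Q(\theta)=0\quad(\theta<0).$$
Its real part is nonincreasing because $|E'|\le1$. Substituting $z=-b$ gives
$$e^*-Q(\theta_*)=E(0),\qquad \operatorname{Re}\,(e^*-Q(\theta))\le-3\quad(\theta\le\theta_*). \tag{6}$$

Put $K_1=3L+4\kappa$, and take $C$ and $T_0$ from Lemma 1 with $K=K_1+L$. We place the agents one at a time, which is possible because later agents do not affect earlier ones. The induction hypothesis for agent $i$ is that there are times $t_l$, speeds $V_l$ and unit numbers $\omega_l$, for $2\le l\le i$, such that:

- (a) $e_i(t_i)=E(0)\omega_i$, $\nu_i(t_i)=V_i\omega_i$, and $|v_i|\le M$ on $[0,t_i]$;
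- (b) $|u_{i-1}|\le K_1V_i$ on $[t_i,T_0]$;
- (c) $t_{l+1}=t_l+\theta_*/V_l$ and $|V_{l+1}\omega_{l+1}-(1+b)V_l\omega_l|\le C_1V_l^{1-\gamma}$ for $2\le l<i$.

The constants $M$ and $C_1$ are fixed below. They and all implied constants are independent of $i$, $n$ and $V$. For $i=2$, take $v_1=-V$, $v_2(0)=0$, $e_2(0)=E(0)$ and $(t_2,V_2,\omega_2)=(0,V,1)$.

Assume the hypothesis for $i$, and set $t_{i+1}=t_i+\theta_*/V_i$. For large $V$, (c) gives $V_{l+1}\ge1.2V_l$. Summing geometric series, $t_{i+1}\le6\theta_*/V\le T_0$ and $\omega_i=1+O(V^{-\gamma})$.

By (a) and (b), Lemma 1 applies to $e_i$ on $[t_i,T_0]$, and $|v_{i-1}+V_i\omega_i|\le M+K_1\theta_*$ on $[t_i,t_{i+1}]$. It follows that, for large $V$,
$$\int_0^{t_{i+1}}|v_i|\le1+4\theta_*,\qquad p_i(t)-p_i(0)=Q(V_i(t-t_i))+O(V^{-\gamma})\quad(t\le t_{i+1}), \tag{7}$$
$$|v_i(t_{i+1})+(1+b)V_i\omega_i|\le\big(C(1+\theta_*)+M+K_1\theta_*\big)V_i^{1-\gamma}. \tag{8}$$

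Let $\bar\psi$ be $\psi$ multiplied by a Lipschitz cutoff with values in $[0,1]$, equal to $0$ for $d\le1/2$ and to $1$ for $d\ge1$. This weight is bounded. Start agent $i+1$ at rest with $e_{i+1}(0)=y$, where $|y-e^*|\le\epsilon$, and let it use $\bar\psi$ for the moment.

By (7), $Y=|v_{i+1}|+|p_{i+1}-p_{i+1}(0)|$ satisfies $\dot Y\le C'(1+Y+|v_i|)$ on $[0,t_{i+1}]$, where $C'$ depends only on $L$, $\psi$ and $e^*$. Gronwall's inequality and the first part of (7) bound $Y$ by a constant depending on the same data. We take this constant as $M$.

Agent $i+1$ thus moves by $O(1/V)$, and
$$e_{i+1}(t)=y-Q(V_i(t-t_i))+O(V^{-\gamma})\qquad(t\le t_{i+1}).$$
By (6), the real part of this expression is at most $-2$. The cutoff is therefore inactive, and we have a solution of (1).

Define $V_{i+1}\omega_{i+1}=\nu_{i+1}(t_{i+1})$. By (8), property (c) holds with $C_1=C(1+\theta_*)+2M+K_1\theta_*$. By (6), the continuous map
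$$\Phi(y)=e_{i+1}(t_{i+1})-E(0)\omega_{i+1}$$
equals $y-e^*+O(V^{-\gamma})$. So $y\mapsto y-\Phi(y)$ maps the disc $|y-e^*|\le\epsilon$ into itself. Brouwer's theorem gives a zero of $\Phi$, which is (a).

Finally, Lemma 1 gives $d_i\ge2$ on $[t_{i+1},T_0]$. There $|u_i|\le L(1+2V_i)+4\kappa V_i\le K_1V_{i+1}$, which is (b). This completes the induction.

We have $V_n\ge1.2^{\,n-2}V$. Item 1) follows from (8) with $i=n$. Item 2) follows from Lemma 1, item 3), because the nominal input of agent $n$ is at most $3LV_n$ during its encounter.

*Proof of item 3):* Here $C$ denotes constants depending only on $R,T,L,k_o$. Put $A_i=\int_0^T\|u_i\|$, so that $A_1=0$. On edge $i$, (3) and Gronwall's inequality give
$$\max_{[0,T]}(1+\|e\|+\|\dot e\|)+\int_0^T\|f\|\le B:=C(1+A_{i-1}).$$
Integrating the radial equation in (3),
$$\Big|k_o\ln\frac{d(t)}{d(0)}-\int_0^tw\Big|\le3B.$$
Since $w\ge0$, this yields both $d\ge R^{-1}\exp(-3B/k_o)$ and $\int_0^Tw\le3B+k_o\ln(RB)\le CB$.

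The radial equation also gives $\frac{d}{dt}|\dot d|\le-k_o|\dot d|/d+w+\|f\|$ almost everywhere. Hence $\int_0^Tk_o|\dot d|/d\le CB$, and so $A_i\le C(1+A_{i-1})$. By induction $B\le C^i$. The claims follow from the lower bound on $d$ and from $\|u_i\|\le LB+k_oB/d$. ∎

### C. Proof of Lemma 2

*Proof of item 1):* Let $s=\pi+x\in[\pi,s_0]$, so that $0\le x<\pi/2$. Then $\operatorname{Re}(-z)=N/(1+s^2)$ with $N=\cos x+s\sin x$. By concavity,
$$N\ge\cos x+\pi\sin x\ge1+1.36x,$$
whereas $1+s^2\le(1+\pi^2)(1+0.73x)$. Therefore
$$\operatorname{Re}(1-z)>1.09,\qquad |1-z|^2=1+\frac{1+2N}{1+s^2}\ge1+\frac3{1+\pi^2}>1.1295^2 .$$
Also $|z|<0.304$.

On the disc $|\lambda-(1-z)|\le0.0095$ we thus have $|\lambda|\ge1.12$ and $\operatorname{Re}\lambda>1$. Since $1.12^{31}>33$, the map $\lambda\mapsto1-z+z\lambda^{1-n}$ sends this disc into itself. Its derivative has modulus at most $0.304(n-1)1.12^{-n}<0.3$. So it has a unique fixed point $\lambda(s)$, which is continuous in $s$.

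Put $\varphi=\operatorname{Arg}\lambda$ and $S(\lambda)=1+\lambda+\dots+\lambda^{n-1}$. A continuous argument of $S(\lambda(s))$ is
$$G(s)=n\varphi+\operatorname{Arg}(1-\lambda^{-n})-\operatorname{Arg}(\lambda-1),$$
and $|G-n\varphi|<0.03+\pi/2<1.61$.

At $s=s_0$ the number $z$ is real. By uniqueness $\lambda$ is real too, so $G=0$. At $s=\pi$,
$$\varphi\ge\arctan\frac{\pi}{2+\pi^2}-\arcsin\frac{0.0095}{1.1295}>0.2587-0.0085>\frac14,$$
so $G>8-1.61>2\pi$. Choose $s_*\in(\pi,s_0)$ with $G(s_*)=2\pi$. Then $|n\varphi-2\pi|<1.61$, which gives $0<\varphi<1/4$.

Now $S(\lambda)$ is real, and $S(\lambda)\ge(1.12^n-1)/0.32>n=S(1)$. Also $S(\lambda)<S(|\lambda|)$, because $\lambda$ is not real. So $S(\sigma)=S(\lambda)$ for some $\sigma\in(1,|\lambda|)$. Finally,
$$\sigma^{n-1}W_{n-1}=(\lambda-1)\sum_{\substack{l,m\ge0\\ l+m\le n-2}}\lambda^l\sigma^m=(\lambda-1)\frac{S(\lambda)-S(\sigma)}{\lambda-\sigma}=0.$$

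*Proof of item 2):* One has $z'=-zs/(1-\jmath s)$. On $[\pi,s_0]$, the argument of $-z$ is $\pi-s+\arctan s\in[0,\pi/2)$, and that of $s/(1-\jmath s)$ is $\arctan s\in(1,\pi/2)$. Subtracting $\varphi\in(0,1/4)$ from their sum leaves an angle in $(0,\pi)$.

*Proof of item 3):* Write $\log\lambda=\rho+\jmath\varphi$. For $t>0$, a continuous argument of $\lambda^t-1$ is $\vartheta(t)=t\varphi+\operatorname{Arg}(1-\lambda^{-t})$. It satisfies
$$|1-\lambda^{-t}|^2\,\vartheta'(t)=\varphi-\exp(-\rho t)(\varphi\cos\varphi t+\rho\sin\varphi t)\ge\varphi\big(1-(1+\rho t)\exp(-\rho t)\big)>0.$$
Moreover, $\vartheta(n)-\vartheta(1)=G(s_*)=2\pi$. The sides of the closed polygon $0=W_0,W_1,\dots,W_{n-1}=0$ therefore have directions $\vartheta(1)<\dots<\vartheta(n-1)<\vartheta(1)+2\pi$.

Take components along the normal $\jmath\exp(\jmath\vartheta(m))$ of side $m$. If $\vartheta(m)-\vartheta(1)<\pi$, all earlier sides have negative components, and their sum is $W_{m-1}$. Otherwise all later sides have positive components, and their sum is $-W_m$. In either case the line containing side $m$ misses the origin. ∎

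### D. Proof of Theorem 2

Take $s_*,\lambda,\sigma$ from Lemma 2 and put $\zeta=\lambda/\sigma$, so that $|\zeta|>1$. The solution consists of stages $k=J,J+1,\dots$, with $J$ large. Constants may depend on $n$, but not on $k$ or $J$.

In stage $k$, give agent $k-l$ (modulo $n$) the label $l\in\{0,\dots,n-1\}$. The agent labeled $n-1$ is called the *target*. It senses label $0$, which will launch it. At the end of the stage all labels increase by one modulo $n$.

*Step 1: the motion of point agents.* A stage is parametrized by
$$\xi=(x_0,\dots,x_{n-2},y_0,\dots,y_{n-1})\in\mathbb C^{2n-1},\qquad \eta=(s,\tau)\in\mathbb R^2 .$$
Here $x_l$, $y_l$ and $\tau$ are scaled positions, velocities and duration. The launched target receives the index $-1$, with
$$x_{-1}=x_0,\qquad y_{-1}=y_0+z(s)(y_{n-1}-y_0).$$
Free flight, relabeling and rescaling define $\xi^+=\mathcal A(\xi,\eta)$ by
$$x^+_{l}=(x_{l-1}+\tau y_{l-1})/\zeta,\qquad y^+_{l}=y_{l-1}/\lambda .$$
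The launched agent meets the next target at the end of the stage if
$$\mathcal B(\xi,\eta):=x_{n-2}-x_0+\tau(y_{n-2}-y_{-1})=0.$$

Define $\eta_*=(s_*,1)$, and define $\xi_*$ by
$$x_l=\frac{\lambda}{\zeta-1}-\sigma\zeta^{-l}W_l,\qquad y_l=\lambda^{-l}.$$
Lemma 2, item 1), gives $y_{-1}=\lambda$, and substitution gives $\mathcal A(\xi_*,\eta_*)=\xi_*$. At this point the differences $\Delta_{l,m}(t)=x_m-x_l+t(y_m-y_l)$ satisfy
$$\Delta_{-1,m-1}(t)=-\sigma\zeta^{1-m}\big((1-t)W_{m-1}+tW_m\big),\qquad \Delta_{l+1,m+1}(t)=\zeta^{-1}\Delta_{l,m}(1+t/\sigma).$$
In particular $\mathcal B(\xi_*,\eta_*)=\Delta_{-1,n-2}(1)=0$. We record three further facts at $(\xi_*,\eta_*)$.

- (i) For $-1\le l<m\le n-2$ and $t\in[0,1]$, the only vanishing differences are $\Delta_{-1,0}(0)$ and $\Delta_{-1,n-2}(1)$. This follows from the two identities and Lemma 2, item 3).
- (ii) No line $x_l+\mathbb Ry_l$ contains the origin. Indeed, $x_{-1}/y_{-1}=1/(\zeta-1)$ is not real, and $x_{l+1}/y_{l+1}=\sigma(x_l/y_l+1)$.
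- (iii) The real $2\times2$ matrix $\partial_\eta\mathcal B$ is invertible. Its columns are $-z'(s_*)(\lambda^{1-n}-1)$ and $\lambda(\lambda^{1-n}-1)$, which are independent by Lemma 2, item 2).

*Step 2: one stage with agents of finite size.* Let $(\xi,\eta)$ lie in a small fixed closed neighborhood of $(\xi_*,\eta_*)$. Give each label $l$ the velocity $\lambda^ky_l$ and, for $l\le n-2$, the position $\zeta^kx_l$. Write $\lambda^k(y_{n-1}-y_0)=V\omega$ with $V>0$ and $|\omega|=1$, and place the target at $\zeta^kx_0+E_s(0)\omega$.

Run the system for the time $\sigma^{-k}\tau$. The target uses $\psi$, and every other agent uses the bounded weight $\bar\psi$ of Appendix B.

Let $Y$ be the sum of the norms of the positions and velocities of labels $0,\dots,n-2$, and of the target's position and velocity relative to label $0$. By (3), $\dot Y\le C(1+Y)$. So $Y=O(|\lambda|^k)$, and by the argument following (3) the solution exists throughout the stage. It depends continuously on $(\xi,\eta)$.

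All accelerations other than the target's are $O(|\lambda|^k)$, and $V$ is comparable to $|\lambda|^k$. Since $|\zeta|>1$, the duration lies in $[50/V,T_0]$ for large $k$. Thus Lemma 1 applies to the target's edge.

Put $q=\max(|\lambda|^{-\gamma},\sigma^{-1},|\zeta|^{-1})<1$. At time $\sigma^{-k}t$, for $0\le t\le\tau$, the agent with index $l\in\{-1,\dots,n-2\}$ has position and velocity
$$\zeta^k\big(x_l+ty_l+O(q^k)\big),\qquad \lambda^k\big(y_l+O(q^k)\big). \tag{9}$$
The only exception is the target's velocity before time $50/V$.

*Step 3: joining the stages.* By (9), stage $k$ ends exactly where stage $k+1$ begins if and only if two equations of the form
$$\xi_{k+1}=\mathcal A(\xi_k,\eta_k)+O(q^k),\qquad 0=\mathcal B(\xi_k,\eta_k)+O(q^k)$$
hold. The remainders are continuous functions of $(\xi_k,\eta_k,\xi_{k+1},\eta_{k+1})$. The second one includes the next target's offset, of modulus at most $4$, divided by $\zeta^k$.

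In the real variables $\tilde\xi_k=\xi_k-\xi_*$ and $\tilde\eta_k=\eta_k-\eta_*$, linearize and use (iii) to eliminate $\tilde\eta_k$ from the linear part. The equations become
$$\tilde\xi_{k+1}=A\tilde\xi_k+r_k,\qquad \tilde\eta_k=B\tilde\xi_k+r_k', \tag{10}$$
with constant matrices $A,B$ and continuous remainders satisfying
$$|r_k|+|r_k'|\le C(q^k+|\tilde\xi_k|^2+|\tilde\eta_k|^2).$$

We solve (10) by the Lyapunov–Perron method. Choose $\bar q\in(q,1)$ that is not the modulus of an eigenvalue of $A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\bar q$. The set
$$\mathcal K=\{(\tilde\xi_k,\tilde\eta_k)_{k\ge J}:\ |\tilde\xi_k|+|\tilde\eta_k|\le\bar q^{\,k}\}$$
is convex and compact in the product topology. Given an element of $\mathcal K$, evaluate the remainders on it and form
$$\hat\xi_k=\sum_{m=J}^{k-1}A^{k-1-m}\Pi_-r_m-\sum_{m\ge k}A^{k-1-m}\Pi_+r_m,\qquad \hat\eta_k=B\hat\xi_k+r_k',$$
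where negative powers are taken on the range of $\Pi_+$. Then $\hat\xi_{k+1}=A\hat\xi_k+r_k$. By the choice of $\bar q$,
$$\bar q^{\,-k}(|\hat\xi_k|+|\hat\eta_k|)\le C\sup_{m\ge J}\bar q^{\,-m}(|r_m|+|r_m'|)\le C'\big((q/\bar q)^J+\bar q^{\,J}\big).$$
For large $J$ this map sends $\mathcal K$ into itself. It is continuous, since each series converges uniformly on $\mathcal K$. The Schauder–Tychonoff theorem gives a fixed point, which solves (10).

The stages now form one trajectory, of total duration $T=\sum_{k\ge J}\sigma^{-k}\tau_k=O(\sigma^{-J})$.

*Proof of item 1):* By (i) and (9), all pairs in stage $k$ are at distance at least a constant times $|\zeta|^k$, except for $(-1,0)$ and $(-1,n-2)$. The first of these pairs is governed by the true weight $\psi$, so its distance exceeds $1$.

The second pair is at distance of order $|\zeta|^k$ until time $50/V$. After that, by (9), its relative velocity makes an angle $O(q^k)$ with its final direction $\omega_{k+1}$. The component of its relative position along $\omega_{k+1}$ therefore increases. By the matching condition, that component ends at $-3$. So this distance is at least $3$.

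Hence no cutoff is ever active, the trajectory solves (1), and item 1) holds.

*Proof of items 2) and 3):* In stage $k$, the remaining time $T-t$ is comparable to $\sigma^{-k}$. By (ii) and (9), every $|p_i|$ is comparable to $|\zeta|^k$. This gives item 2) with $\alpha=\ln|\zeta|/\ln\sigma$.

Each agent is the target once in every $n$ stages. By Lemma 1, item 1), its clearance then falls to $O(|\lambda|^{-\gamma k})$. This gives item 3). ∎

### E. Proof of Proposition 1

Put $A_i(t)=\int_0^t\Lambda_i$. Then $\int_{d_i(t)}^{d_i(0)}\psi\le A_i(t)$ and $\|v_i(t)-v_i(0)\|\le A_i(t)+Lt$. So a solution extends past any finite time up to which all $A_i$ are bounded.

Let $\chi_i=\max(g_i^\top g_{i-1},0)$. On the chain, set $\Lambda_1=0$ and $\chi_2=0$. Since the term $w$ in the radial equation is nonnegative,
$$\dot c_i\le-\Lambda_i+\chi_i\Lambda_{i-1}+2L\quad\text{almost everywhere}. \tag{11}$$
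This also holds on the set $\{c_i=0\}$, where $\Lambda_i=0$ and $\dot c_i=0$ almost everywhere.

*Proof of item 1):* Integration gives $c_i+A_i\le c_i(0)+A_{i-1}+2Lt$. The stated bound and global existence follow by induction, much as in [5, Section 4.2]. For $\psi=k_o/d^2$ we obtain $1/d_i\le R+A_i/k_o=O(n)$, and then $\Lambda_i=k_oc_i/d_i^2=O(n^3)$.

*Proof of item 2):* Suppose the maximal time $T$ is finite. Summing (11) around the ring shows that all $c_i$ are bounded and that
$$\int_0^T(1-\chi_i)\Lambda_{i-1}<\infty\quad\text{for every } i. \tag{12}$$
Integrating (11) edge by edge around the ring gives a constant $D$ with $|A_i-A_1|\le D$ for all $i$. Since the solution does not extend, every $A_i$ tends to infinity.

Each $\dot d_i$ is bounded below, so $d_i$ has a limit in $[0,\infty]$ at $T$. A nonzero limit would make $\Lambda_i$ bounded. Hence $d_i\to0$, and all $e_i$ are bounded.

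The angular momentum $h_i=e_i\times\nu_i$ therefore satisfies $\|\dot h_i\|\le C(1+\Lambda_{i-1}\|g_i\times g_{i-1}\|)$. Since $\|g_i\times g_{i-1}\|^2\le2(1-\chi_i)$, the Cauchy–Schwarz inequality and (12) give
$$\|\dot g_i\|\le\|h_i\|\le C\big(1+\sqrt{A_1}\big).$$

Let $t_m$ be the first time at which $A_1=m(2D+1)$. Every $A_i$ increases by at least $1$ on $[t_m,t_{m+1}]$. By (12), the maximum of each $\chi_i$ on this interval tends to $1$.

The lengths of these intervals are summable, so $\sqrt m\,(t_{m+1}-t_m)\to0$ along a subsequence. Along it, the oscillation of every $g_i$ on $[t_m,t_{m+1}]$ tends to zero. Thus $g_i(t_m)-g_{i-1}(t_m)\to0$ for every $i$, and all the $e_i(t_m)$ eventually lie in one open half-space. This contradicts $\sum_ie_i=0$. ∎
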